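# Absolute Expediency between Common and Independent Events

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker observes the strategies and bounded payoffs of $m$ other individuals and revises a mixed strategy by a continuous rule. The rule is absolutely expedient if it raises her expected payoff in every non-trivial decision problem and every population state. For $m=1$, Morales (2002) found that the same imitative rules are expedient whether individuals face a common event or independent events. We ask what happens in between, when each individual faces the common event with probability $\rho$. From $m=3$ on, an imitative rule can be expedient at both poles and nowhere between them. For every $m$ and every $0<\rho<1$ we characterise unbiasedness, a necessary condition for expediency. The rule's expected response must be a sum of antisymmetric polynomial comparisons of pairs of strategies, and is determined by its behaviour in riskless problems. Consequently, expediency at any two distinct positive values of $\rho$ forces expected movement to be linear in expected payoff differences, and implies expediency under every exchangeable dependence. We find all sets of values of $\rho$ that imply the latter for every sample size.

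## 1 Introduction

People who learn from their neighbours share some of their neighbours' luck. Two farmers may be hit by the same storm, or by different ones. An imitator rarely knows how much luck is shared, so it matters whether good learning rules depend on it.

Morales (2002) gives a reassuring answer for a decision maker who observes one other individual. He studies *absolute expediency*, the requirement that expected payoff rise from today to tomorrow in every non-trivial decision problem, under two polar conditions. Under Common Events everybody faces the same state of Nature, and under Independent Events everybody faces a separate draw. Among imitative rules, both conditions select the same proportional rules. He also conjectures that linearity in payoffs remains the key feature outside the imitative class.

We ask whether the two poles speak for the cases between them. We allow any number $m$ of observed individuals and let each person face the common event with probability $\rho$. If a rule is expedient for some values of $\rho$, when must it be expedient for all of them?

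For imitative rules, the poles suffice exactly when $m\le2$. With large samples, a rule that is expedient at both poles can all but abandon the best strategy at an intermediate $\rho$.

The intermediate conditions turn out to be very restrictive. Our first theorem describes all rules that are unbiased at a given $0<\rho<1$, imitative or not, in terms of their expected response. Although the rules are only assumed continuous, the response must be a polynomial in the moments of the payoff distributions. It must also be a sum of antisymmetric comparisons between pairs of strategies. Each antisymmetric polynomial in two variables gives exactly one such comparison, and we generate them all by a single integral.

Our second theorem answers the question. Any two distinct positive values of $\rho$, however small and however close, force expected movement to be proportional to payoff differences. They then guarantee expediency under every exchangeable dependence. The value $\rho=0$ can replace one of the two only if there are two strategies and the other value is below one.

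Absolute expediency is due to Lakshmivarahan and Thathachar (1973). Börgers, Morales and Sarin (2004) study it for a learner who observes nobody, and Oyarzun (2014) characterises their class by a quadratic form. The passage from expediency to unbiasedness is taken from this literature. Schlag (1998, 1999) derives proportional imitation for pure strategy rules with one and two observations, and Alós-Ferrer and Schlag (2009) discuss such rules under idiosyncratic and correlated noise. Ellison and Fudenberg (1995) combine common and idiosyncratic shocks for a given word-of-mouth rule. Our intermediate conditions borrow the "truth or noise" device of Lewis and Sappington (1994).

In statistical language, an unbiased rule is an unbiased estimator of zero under a restriction on means. Hoeffding (1977) describes such estimators for independent samples, and Lei and Wooldridge (2022) for linear models. McCormack (2025) studies unbiased tests by polynomial methods. We use the elementary duality and polynomial arguments of this field, but know of no earlier classification for partially shared events.

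Section 2 sets out the model and Section 3 the properties of rules. Section 4 states the results and Section 5 concludes. Proofs are in the Appendix.

## 2 Framework

The set of strategies is $S=\{1,\dots,n\}$, with $n\ge2$. An *event* is a vector $x\in[0,1]^S$ listing the payoff of each strategy. An *environment* is a probability distribution $\mu$ over events. Its marginals form the profile $F=(F_s)_{s\in S}$, and we write

$$M_{s,j}=\int y^j\,dF_s(y),\qquad \pi_s=M_{s,1},\qquad v_s=M_{s,2}.$$

The environment is *trivial* if all $\pi_s$ are equal, and *riskless* if $\mu$ is a point mass. The profile of point masses at $x$ is denoted by $\delta_x$.

The decision maker is individual $0$. She draws her strategy $s_0$ from a fixed distribution $\sigma$.

**Assumption 1.** *The distribution $\sigma$ has full support.*

She observes $m\ge1$ other individuals, whose strategies $s_1,\dots,s_m$ are drawn from the *population state* $\theta\in\Delta(S)$. All these draws are independent. Individual $i$ faces an event $x^i$ and receives $y_i=x^i_{s_i}$. Events are independent of strategies.

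**Definition 1** *Under the* $\rho$-Events Condition, *$0\le\rho\le1$, a common event is drawn from $\mu$. Each individual, independently, faces this event with probability $\rho$ and otherwise faces an independent draw from $\mu$.*

Thus $\rho=1$ is Common Events and $\rho=0$ is Independent Events. More generally, an *exchangeable condition* is any exchangeable joint distribution of $(x^0,\dots,x^m)$ with marginal $\mu$.

**Definition 2** *A* learning rule *is a function $L:(S\times[0,1])^{m+1}\to\Delta(S)$, which turns the observed strategies and payoffs into tomorrow's mixed strategy. It is* imitative *if it leaves the probability of every strategy outside $\{s_0,\dots,s_m\}$ unchanged.*

**Assumption 2.** *The rule is continuous in payoffs.*

Rules need not be imitative unless we say so. They may be tailored to $\sigma$ and $\rho$, but not to $\mu$ or $\theta$.

## 3 Expediency

The *expected movement* of a rule is the vector $f=\mathbb E L-\sigma$, and its *gain* is $g=\sum_s f(s)\pi_s$.

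Under Independent Events, $f$ depends on $\mu$ only through $F$. We denote it by $P_\theta(F)$ and call $P_\theta$ the *response* of the rule. By Assumption 2 it is weakly continuous in $F$. Conditioning on the common event shows that under the $\rho$-Events Condition

$$f=\int P_\theta\big((1-\rho)F+\rho\delta_x\big)\,d\mu(x).\tag{1}$$

In a riskless environment this is $P_\theta(\delta_x)$, whatever the value of $\rho$.

**Definition 3** *A rule is* $\rho$-expedient *if, under the $\rho$-Events Condition, $g>0$ for every non-trivial environment and every $\theta$. It is* robustly expedient *if this holds under every exchangeable condition. It is* $\rho$-unbiased *if, under the $\rho$-Events Condition, $f=0$ for every trivial environment and every $\theta$.*

We also call a real function $Z(F)$ $\rho$-unbiased if $\int Z((1-\rho)F+\rho\delta_x)\,d\mu(x)=0$ for every trivial $\mu$.

**Proposition 1** *A $\rho$-expedient rule is $\rho$-unbiased.*

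The next definition extends the formula for expected movement in Morales (2002) to larger samples.

**Definition 4** *A rule is* proportional *if for each $\theta$ there are numbers $B_\theta(s,t)$ such that*

$$P_\theta(F)(s)=\sum_{t\ne s}B_\theta(s,t)(\pi_s-\pi_t)\qquad\text{for all }F\text{ and }s.\tag{2}$$

**Proposition 2** *A proportional rule has the expected movement (2) under every exchangeable condition. In particular, if it is $\rho$-expedient for one $\rho$, it is robustly expedient.*

Our question can now be put precisely.

**Definition 5** *Given $n$, a set $R\subseteq[0,1]$ is* decisive *if, for every $\sigma$ and $m$, each rule that is $\rho$-expedient for all $\rho\in R$ is robustly expedient.*

## 4 Expedient Rules between the Poles

We begin with the poles themselves.

**Proposition 3** *If $m\le2$, an imitative rule that is $0$-expedient and $1$-expedient is robustly expedient. If $m\ge3$, there is an imitative rule that is $0$-expedient and $1$-expedient but is not $\rho$-expedient for any $0<\rho<1$.*

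The counterexample adds to proportional imitation a small term with response $(\pi_1-\pi_2)\operatorname{Var}F_1$. Under Independent Events this term has the sign of the payoff difference. Under Common Events it is inactive, since individuals who play the same strategy receive the same payoff. In between, the observed mean and the observed variance are correlated, and the rule is drawn towards positively skewed payoffs.

Now fix $0<\rho<1$. A *moment polynomial* is a polynomial in finitely many of the $M_{s,j}$. A polynomial $\varphi(x,y)$ is *antisymmetric* if $\varphi(x,y)=-\varphi(y,x)$.

**Theorem 1** *Let $0<\rho<1$.*

*(i) For every antisymmetric polynomial $\varphi$ there is exactly one $\rho$-unbiased moment polynomial $\varphi^\rho(F_1,F_2)$ with $\varphi^\rho(\delta_x,\delta_y)=\varphi(x,y)$.*

*(ii) A rule is $\rho$-unbiased if and only if, for each $\theta$ and each strategy $r$, there are antisymmetric polynomials $\varphi_{st}$, of degree at most $2m+1$, such that*

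$$P_\theta(F)(r)=\sum_{s<t}\varphi_{st}^{\rho}(F_s,F_t)\qquad\text{for all }F.$$

*(iii) Two $\rho$-unbiased rules with the same expected movement in all riskless environments have the same response.*

**Remark 1** *For $\varphi=x-y$ we have $\varphi^\rho=\pi_1-\pi_2$. For $\varphi=x^2-y^2$ we have*

$$\varphi^\rho=\frac{\pi_1^2-\pi_2^2-\rho^2(v_1-v_2)}{1-\rho^2}.\tag{3}$$

*Formula (12) in the Appendix generates all the comparisons. Lemma 2 shows that, when $m$ is large enough, a small multiple of any of them can be built into an expedient imitative rule.*

The source of the restriction is as follows. The response depends only on the marginals of $\mu$, whereas the integral in (1) depends on how the payoffs of different strategies are coupled. In a trivial environment the integral must vanish for every coupling. The integrand must therefore be a sum of functions of the separate coordinates $x_s$. At $\rho=0$ this says nothing, and at $\rho=1$ it concerns only point masses. In between, it links the values of the response at risky profiles to one another.

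As (3) suggests, a non-linear comparison needs a correction for risk that is tuned to $\rho$. The main result says that the correction cannot be tuned to two positive values at once.

**Theorem 2** *A set $R\subseteq[0,1]$ is decisive if and only if*

*(a) it contains two distinct positive numbers, or*

*(b) $n=2$ and it contains $0$ and a number in $(0,1)$.*

*In these cases every rule that is $\rho$-unbiased for all $\rho\in R$ is proportional. In all other cases, for every $\sigma$ and all large $m$, some imitative rule is $\rho$-expedient for all $\rho\in R$ without being robustly expedient.*

**Remark 2** *By Theorem 2 and Propositions 1 and 2, a rule is robustly expedient if and only if it is proportional and $\sum_{s\neq t}B_\theta(s,t)\pi_s(\pi_s-\pi_t)>0$ for every $\theta$ and every non-constant $\pi$. This holds for all sample sizes and without the imitative assumption. It gives a precise sense in which the linearity conjectured by Morales is true.*

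Our last result shows that these distinctions have large effects on behaviour.

**Proposition 4**

*(i) Let a rule be $\rho$-expedient for some $\rho>0$. In a riskless environment in which all strategies other than $s$ pay the same, $f(s)\le\sigma(s)$, whatever $m$ and $\theta$ are.*

*(ii) There are $0$-expedient imitative rules, one for each $m\ge2$, with the following property. Under Independent Events, if $\theta$ has full support and there is a unique best strategy, its expected probability tends to one as $m\to\infty$.*

*(iii) There are imitative rules, one for each $m\ge2$, that are expedient at both poles and have the following property. For all $\rho,p\in(0,1)$ there is an environment with a unique best strategy in which, under the $\rho$-Events Condition and for every $\theta$ with full support, the upper limit of the expected probability of that strategy is at most $p$.*

Suppose that a very large sample shows $s$ paying one and every other strategy paying zero. If events are independent, an expedient learner may switch to $s$ almost completely. If they are shared with any positive probability, even a tiny and exactly known one, she can on average at most double the probability of $s$.

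## 5 Conclusion

The two polar conditions do not bracket the intermediate ones. A single intermediate condition confines an expedient rule to polynomial pairwise comparisons. A second positive value of $\rho$ leaves only the linear comparison. Proportionality in expectation is therefore forced by the slightest uncertainty about a positive degree of shared luck, however many individuals are observed.

These results concern exact expediency and a fixed finite sample. It remains open how they change when a small expected loss is tolerated. It would also be useful to know which other single dependence structures, such as shocks shared within several groups, have a classification like Theorem 1.

## 6 Appendix

**Proof of Proposition 1.** First let $\mu$ be trivial with support in $[\eta,1-\eta]^S$. Add $\varepsilon$, with $0<|\varepsilon|\le\eta$, to every payoff of $s$, and let $f_\varepsilon$ be the resulting movement. The coordinates of $f_\varepsilon$ sum to zero, so the gain is $\varepsilon f_\varepsilon(s)$, and this is positive. Letting $\varepsilon\to0$ from both sides gives $f(s)=0$. For a general trivial $\mu$, replace each payoff $y$ by $(1-2\eta)y+\eta$ and let $\eta\to0$. ■

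**Proof of Proposition 2.** Write (2) as $P_\theta(F)=A\pi$. Take the conditional expectation of $L-\sigma$ given $(x^0,\dots,x^m)$, average it over all permutations of the events, and subtract $A(x^0+\dots+x^m)/(m+1)$. Call the result $\psi$. Under any exchangeable condition, $f-A\pi=\mathbb E\psi$.

By hypothesis $\int\psi\,d\mu^{m+1}=0$ for every $\mu$. On a fixed finite support, this integral is a homogeneous polynomial in the probabilities, and its coefficients are positive multiples of the values of $\psi$. Hence $\psi=0$, as in Halmos (1946). ■

We write $\Gamma_K=\{0,1/K,\dots,1\}$.

**Lemma 1** *If $Z$ is continuous and $1$-unbiased, then $Z(\delta_x)=\sum_sb_sx_s$ for some $b$ with $\sum_sb_s=0$.*

*Proof.* Let $\nu$ be a signed measure on $\Gamma_K^S$ that annihilates all the functions $x_s-x_t$. Adding a small multiple of $\nu$ to the uniform distribution, and normalising, gives a trivial environment. So $\nu$ annihilates $Z(\delta_x)$, which therefore lies in the span of the $x_s-x_t$ on this grid. The coefficients are fixed by the values on $\{0,1\}^S$, so they do not depend on $K$. Continuity completes the proof. ■

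Let $\underline\sigma=\min_s\sigma(s)$. Let $L^0$ be the rule of Morales that transfers probability $\frac12\underline\sigma(y_0-y_1)$ from $s_1$ to $s_0$. Put $\omega=\max_s\pi_s-\min_s\pi_s$. Under every $\rho$, the gain of $L^0$ is

$$\tfrac12\underline\sigma\sum_{s,t}\sigma(s)\theta(t)(\pi_s-\pi_t)^2\ \ge\ \tfrac18\underline\sigma^2\omega^2.\tag{4}$$

Every moment polynomial $Z$ can be written as $\mathbb E\psi(y_0,\dots,y_\ell)$. Here $\psi$ is a polynomial, the $y_i\sim F_{t_i}$ are independent, and $t_0,\dots,t_\ell$ is a list of strategies that includes $1$ and $2$. Indeed, it suffices to use a separate draw for each factor of a monomial. Put $q(\theta)=\sigma(t_0)\theta(t_1)\cdots\theta(t_\ell)$.

**Lemma 2** *Let $Z$ be a moment polynomial, written in this way, that is $\rho$-unbiased for all $\rho\in R$. For $m\ge\ell$ and small $\varepsilon>0$, there is an imitative rule that is $\rho$-expedient for all $\rho\in R$ and whose response is that of $L^0$ plus a transfer of $\varepsilon q(\theta)Z(F)$ from strategy $2$ to strategy $1$.*

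*Proof.* Apply $L^0$. If $(s_0,\dots,s_\ell)=(t_0,\dots,t_\ell)$, also transfer $\varepsilon\psi(y_0,\dots,y_\ell)$ from $2$ to $1$. Every coordinate of $L^0$ is at least $\underline\sigma/2$, so this is a learning rule for small $\varepsilon$. It is imitative.

The extra gain is $\varepsilon q(\theta)(\pi_1-\pi_2)\mathbb E\psi$, where the expectation is now under the $\rho$-Events Condition, given the strategies. Multiply the payoffs of each $s$ with $\pi_s>0$ by $\min_t\pi_t/\pi_s$. This makes the environment trivial and changes each $y_i$ by at most $\omega$ in mean absolute value. As $\psi$ is Lipschitz, $|\mathbb E\psi|\le c\,\omega$ for all $\rho\in R$, with $c$ depending only on $\psi$. The extra gain is thus at most $\varepsilon c\,\omega^2$ in absolute value, and (4) gives the result. ■

**Proof of Proposition 3.**

*The case $m\le2$.* Let $P_C$ be the response conditional on the multiset $C$ of sampled strategies. The probabilities of the different multisets are linearly independent functions of $\theta$. So each $P_C$ is $0$-unbiased and $1$-unbiased.

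Take a coordinate of $P_C$ and subtract the function $\sum b_s\pi_s$ given by Lemma 1. The remainder $Z$ vanishes at all point masses and whenever all means are equal. By Proposition 2, it suffices to prove that $Z=0$.

We first reduce to the case in which $Z$ depends on only two distributions and has degree at most two in each.

- Suppose that $C$ contains only one strategy $t$. The probability of $r\neq t$ changes only if $s_0=r$, since the rule is imitative. So coordinate $r$ depends only on $F_r$ and $F_t$, with degrees at most $1$ and $2$. Coordinate $t$ is minus the sum of the others and needs no separate treatment.
- Suppose that $C=\{t,t'\}$ with $t\ne t'$. Each other $F_s$ enters only through the term $s_0=s$ and through $b_s\pi_s$, hence through an expression $\int\psi_s\,dF_s\,dF_t\,dF_{t'}$. Since $Z(\delta_x)=0$ for all $x$, the function $\psi_s$ does not depend on its first argument. So $Z$ depends only on $F_t$ and $F_{t'}$, with degree at most two in each.

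Restrict the two distributions to a finite set with at least two points. The polynomial $Z$ vanishes on a relatively open part of the hyperplane of equal means. It is therefore the difference of the means times a function $Y$ that is affine in each distribution. For $x\ne y$ we have $Y(\delta_x,\delta_y)=0$. Hence $Z=0$ whenever the two distributions have disjoint finite supports. Such pairs are weakly dense, so $Z=0$.

*The case $m\ge3$.* The function $Z=(\pi_1-\pi_2)\operatorname{Var}F_1$ is $0$-unbiased and $1$-unbiased. Apply Lemma 2 with the list $(2,1,1,1)$ and $\psi=\frac12(y_1-y_0)(y_2-y_3)^2$.

Consider a trivial environment in which only strategy $1$ is risky. We have

$$\operatorname{Var}\big((1-\rho)F_1+\rho\delta_y\big)=(1-\rho)\operatorname{Var}F_1+\rho(1-\rho)(y-\pi_1)^2.$$

So (1) gives

$$f(1)=\varepsilon q(\theta)\rho^2(1-\rho)\int(y-\pi_1)^3\,dF_1(y).$$

For $0<\rho<1$ this need not vanish, and Proposition 1 applies. ■

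The proof of Theorem 1 has three parts. Lemma 3 restricts the leading term of an unbiased polynomial. Lemma 4 constructs enough unbiased polynomials to match every admissible leading term. We then remove leading terms one at a time.

Fix $0<\rho<1$ and $K\ge3$. The moments $M=(M_{s,j})_{s\in S,\,1\le j\le K}$ are affine coordinates for profiles of distributions on $\Gamma_K$. Profiles with full support form an open set. The profile $\delta_x$ has coordinates $[x]=(x_s^j)_{s,j}$.

Put

$$u=\frac1n\sum_s\pi_s,\qquad\lambda_s=\pi_s-u,\qquad w=\big(u,(M_{s,j})_{s\in S,\,j\ge2}\big).$$

We identify $w$ with the moment vector that has these coordinates and $\lambda=0$. Write a non-zero polynomial as $Z=\sum_{d\le D}Z_d(\lambda;w)$, where $Z_d$ is homogeneous of degree $d$ in $w$ and $Z_D\ne0$. We call $D$ the *height* of $Z$ and set $Z_{-1}=0$.

For $x\in\mathbb R^S$ with average $\bar x$, the expression $Z_d(x;w)$ means $Z_d$ evaluated at $\lambda_s=x_s-\bar x$. It is *translation invariant*: adding a constant to all the $x_s$ leaves it unchanged. A function of $x$ is *additive* if it has the form $\sum_sh_s(x_s)$. An additive, translation invariant polynomial is affine, since it satisfies $\sum_sh_s'(x_s)=0$.

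**Lemma 3** *Let $Z\ne0$ be a polynomial in $M$, of degree at most $K$ and height $D$, that is $\rho$-unbiased for environments on $\Gamma_K^S$. Then*

$$Z_D=Q_0(w)+\sum_{s\in S}\lambda_sQ_s(w),\qquad\text{where }\sum_{s\in S}Q_s=0.$$

*With $a_{st}=\partial Q_s/\partial v_t$ for $s,t\in S$, the following hold.*

*(a) The* leading term *$\sum_s\lambda_sQ_s$ is non-zero and is a linear combination of*

$$u^{D-i}(v_s+v_t)^i(\lambda_s-\lambda_t),\qquad s<t,\quad 0\le i\le D.\tag{5}$$

*(b) For $s\ne t$ we have $a_{st}=-a_{ts}$. The part of $Z_{D-1}$ that is cubic in $\lambda$ equals $-\frac1{3\rho}\sum_{s<t}a_{st}(\lambda_s-\lambda_t)^3$.*

*(c) We have*

$$(1-\rho+\rho D)\,Q_0=-\rho^2\sum_s\Big(\tfrac12v_s\frac{\partial Q_s}{\partial u}+\tfrac23M_{s,3}\,a_{ss}\Big).$$

*Proof.*

*Step 1: two identities.* Take a profile $M$ with full support and equal means, and put $w=(1-\rho)M$. The function

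$$h_w(x)=Z(w+\rho[x])$$

integrates to zero against the product distribution with marginals $M$. It also does so after we add any small signed measure with zero marginals. It is therefore orthogonal to all such signed measures, which means that

$$h_w\text{ is additive on }\Gamma_K^S.\tag{6}$$

An additive function $h$ on the grid with $h(0)=0$ has a unique expression $\sum_s\sum_{j=1}^Kh_{s,j}x_s^j$. Let $\langle w,h\rangle$ be the result of replacing each $x_s^j$ by the corresponding moment coordinate of $w$. In particular, each $x_s$ is replaced by $u$. The integral of $h_w$ is $Z(w)+\langle M,h_w-Z(w)\rangle$, so

$$(1-\rho)Z(w)+\langle w,\,h_w-Z(w)\rangle=0.\tag{7}$$

Conditions (6) and (7) are polynomial identities on an open set of $w$. They hold for all $w$, and separately in each degree in $w$.

*Step 2: the two highest degrees of (6).* The part of $h_w$ of degree $D$ in $w$ is $Z_D(\rho x;w)$. It has degree at most $K$ in $x$, so it is additive as a polynomial, and not only on the grid. Being translation invariant, it is affine in $x$. This gives the stated form of $Z_D$.

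Let $H_j(x)$ be the part of $Z_{D-1}(x;w)$ that is homogeneous of degree $j$ in $x$. Each $H_j$ is translation invariant. Put $\beta_s=\partial Q_s/\partial u$, so that $\sum_s\beta_s=0$, and put

$$\partial_x=\bar x\frac{\partial}{\partial u}+\sum_t\sum_{j\ge2}x_t^j\frac{\partial}{\partial M_{t,j}}.$$

By Taylor's formula, the part of $h_w$ of degree $D-1$ in $w$ is

$$\sum_j\rho^jH_j(x)+\rho\,\partial_xQ_0+\rho^2\Big(\bar x\sum_s\beta_sx_s+\sum_{j\ge2}\sum_{s,t}x_sx_t^j\frac{\partial Q_s}{\partial M_{t,j}}\Big).\tag{8}$$

Every monomial of (8) that involves two or more variables has degree at most $K$ in each. So (8) is additive as a polynomial, and so are its homogeneous parts in $x$. The term $\partial_xQ_0$ is itself additive.

Take the part of degree $j+1\ge3$ in $x$ and apply $\sum_s\partial/\partial x_s$. This operator kills $H_{j+1}$ and preserves additivity. It follows that

$$\sum_{s\ne t}x_sx_t^{j-1}\frac{\partial Q_s}{\partial M_{t,j}}$$

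is additive. For $j=2$ this gives $a_{st}=-a_{ts}$ when $s\neq t$. For $j\ge3$ it gives $\partial Q_s/\partial M_{t,j}=0$ when $s\ne t$, and then also when $s=t$, since $\sum_sQ_s=0$. Thus the $Q_s$, $s\in S$, depend only on $u$ and the second moments.

We can now identify the $H_j$. Each of the polynomials

$$H_j\ \ (j\ge4),\qquad \rho H_3+\tfrac13\sum_{s<t}a_{st}(x_s-x_t)^3,\qquad H_2-\tfrac12\sum_s\beta_s(x_s-\bar x)^2$$

is additive by (8). Each is also translation invariant and homogeneous of degree at least two, so each is zero. This proves (b).

*Step 3: degree $D$ of (7).* Substitute these expressions into (8) and use $\sum_{s\ne t}a_{st}=-a_{tt}$. The part of $h_w-Z(w)$ of degree $D-1$ in $w$ becomes

$$\rho H_1(x)+\rho\,\partial_xQ_0+\rho^2\sum_s\big(\tfrac12\beta_sx_s^2+\tfrac23a_{ss}x_s^3\big).\tag{9}$$

The pairing $\langle w,\cdot\rangle$ raises the degree in $w$ by one. Translation invariance gives $\langle w,H_1\rangle=0$, and Euler's identity gives $\langle w,\partial_xQ_0\rangle=DQ_0$. So the part of (7) of degree $D$, obtained by pairing $w$ with (9) and adding $(1-\rho)Q_0$, is exactly (c).

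If the leading term were zero, (c) would give $Q_0=0$ and hence $Z_D=0$. So it is non-zero.

*Step 4: the form of the leading term.* Write $\partial_t$ for $\partial/\partial v_t$. For distinct $r,s,t$, the expression $\partial_ra_{st}$ is antisymmetric in $(s,t)$ and symmetric in $(t,r)$. Hence

$$\partial_ra_{st}=-\partial_sa_{tr}=\partial_ta_{rs}=-\partial_ra_{st},$$

so $\partial_ra_{st}=0$. Applying $\partial_s\partial_t$ to $\sum_rQ_r=0$ now gives $(\partial_s-\partial_t)a_{st}=0$. Thus $a_{st}$ is a polynomial in $u$ and $v_s+v_t$.

Let $A_{st}=-A_{ts}$ be its antiderivative in $v_s+v_t$ that vanishes when $v_s+v_t=0$. The polynomials $Q_s-\sum_{t\ne s}A_{st}$ sum to zero, and the one with index $s$ does not involve $v_t$ for any $t\ne s$. So none of them involves any second moment, and they equal $b_su^D$ with $\sum_sb_s=0$. The leading term is

$$u^D\sum_sb_s\lambda_s+\sum_{s<t}A_{st}(\lambda_s-\lambda_t),$$

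which proves (a). ■

Give the moment $M_{s,j}$ *weight* $j$. For $k\ge1$, let $U_k$ be the space of $\rho$-unbiased moment polynomials that are homogeneous of weight $k$. Let $G_k$ be the space of sums $\sum_{s<t}\varphi_{st}(x_s,x_t)$ in which each $\varphi_{st}$ is antisymmetric and homogeneous of degree $k$.

**Lemma 4** *Evaluation at point masses is an isomorphism from $U_k$ onto $G_k$. Moreover, each polynomial (5) of weight $k$ is the leading term of an element of $U_k$ of height $D$.*

*Proof.*

*Step 1: an upper bound.* The space $G_k$ has a basis consisting of the $x_s^k-x_1^k$, for $s\ne1$, and the $x_s^{k-i}x_t^i-x_s^ix_t^{k-i}$, for $s<t$ and $1\le i<k/2$. Its dimension is

$$d_k=n-1+\binom n2\Big\lfloor\frac{k-1}2\Big\rfloor.\tag{10}$$

Let $\mathcal L_{k,D}$ be the span of the polynomials (5) that have weight $k$ and the given $D$. The weight of (5) is $D+i+1$, so $i=k-1-D$ and $0\le i\le(k-1)/2$. The span has dimension $n-1$ when $i=0$, and at most $\binom n2$ otherwise.

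Apply Lemma 3 with $K\ge\max(k,3)$. The leading term embeds the elements of $U_k$ of height at most $D$, modulo those of smaller height, in $\mathcal L_{k,D}$. Therefore

$$\dim U_k\le\sum_D\dim\mathcal L_{k,D}\le d_k.\tag{11}$$

*Step 2: a family of unbiased functions.* Put $\kappa=(1-\rho)/\rho>0$. For real $a$ and $\tau$, define

$$\Lambda(z)=\int\log\cosh(z+a+\tau x)\,dF_1(x)+\int\log\cosh(z-a-\tau y)\,dF_2(y),$$

$$\Phi_{a,\tau}(F_1,F_2)=\int_{-\infty}^{\infty}\sinh\Big(2z+\frac{\tau(\pi_1-\pi_2)}\rho\Big)\,e^{-\Lambda(z)/\rho}\,dz.\tag{12}$$

We have $\Lambda(z)=2|z|+O(1)$, and all derivatives of $\log\cosh$ are bounded. So the integrand and each of its derivatives in $\tau$ are $O(e^{-2\kappa|z|})$, uniformly in $F$ and for bounded $a,\tau$. This justifies the differentiations and the interchange of integrals below.

Suppose that $\pi_1=\pi_2$. Replace $F_1$ by $(1-\rho)F_1+\rho\delta_x$ and $F_2$ by $(1-\rho)F_2+\rho\delta_y$. With $\Lambda$ still referring to the original distributions, the integrand becomes

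$$e^{-\kappa\Lambda(z)}\frac{\sinh(2z+\tau(x-y))}{\cosh(z+a+\tau x)\cosh(z-a-\tau y)}=e^{-\kappa\Lambda(z)}\big[\tanh(z+a+\tau x)+\tanh(z-a-\tau y)\big].$$

Its average over any coupling of $F_1$ and $F_2$ is $e^{-\kappa\Lambda(z)}\Lambda'(z)$, whose integral over the real line is zero. Hence $\Phi_{a,\tau}$ is $\rho$-unbiased.

The $j$th derivative of $\Lambda(z)$ in $\tau$ at $\tau=0$ is linear in $M_{1,j}$ and $M_{2,j}$. So the $k$th Taylor coefficient of $\Phi_{a,\tau}$ at $\tau=0$ is a moment polynomial of weight $k$, and belongs to $U_k$.

*Step 3: values at point masses.* In (12), take $F_1=\delta_x$ and $F_2=\delta_y$, replace $z$ by $z-\tau(x-y)/2$, and discard the odd part of the integrand. This gives

$$\Phi_{a,\tau}(\delta_x,\delta_y)=\sinh\big(\kappa\tau(x-y)\big)\,J\Big(a+\tau\frac{x+y}2\Big),$$

where

$$J(c)=\int_{-\infty}^\infty\cosh2z\,\Big(\frac{\cosh2z+\cosh2c}2\Big)^{-1/\rho}dz.$$

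The coefficient of $\tau^k$ is

$$\sum_{j\text{ odd},\ j\le k}\frac{\kappa^jJ^{(k-j)}(a)}{j!\,(k-j)!}\,(x-y)^j\Big(\frac{x+y}2\Big)^{k-j}.\tag{13}$$

The function $J$ is smooth and positive, and tends to zero at both ends of the line. No non-zero solution of a homogeneous linear differential equation with constant coefficients tends to zero at both ends. So the derivatives of $J$ are linearly independent. As $a$ varies, the polynomials (13) therefore span all the $(x-y)^j(x+y)^{k-j}$ with $j$ odd. These span the antisymmetric homogeneous polynomials of degree $k$.

Applying this to every pair of strategies shows that the image of $U_k$ under evaluation contains $G_k$. By (10) and (11), evaluation is an isomorphism onto $G_k$, and equality holds throughout (11). Thus each of the embeddings in Step 1 is onto. ■

**Proof of Theorem 1.** Multiplying all payoffs by $\tau\in(0,1]$ preserves triviality and multiplies a term of weight $k$ by $\tau^k$. So the homogeneous parts of a $\rho$-unbiased moment polynomial are $\rho$-unbiased, and its constant term is zero. Part (i) now follows from Lemma 4 with two strategies. For general $n$, Lemma 4 shows that the elements of $U_k$ are exactly the sums $\sum_{s<t}\varphi^\rho_{st}(F_s,F_t)$ with $\varphi_{st}$ antisymmetric and homogeneous of degree $k$.

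*Sufficiency in (ii).* Each summand is $\rho$-unbiased.

*Necessity in (ii).* Let $Z$ be a coordinate of the response of a $\rho$-unbiased rule. Put $K_0=2m+1$ and $U=U_1\oplus\dots\oplus U_{K_0}$, and let $K$ be a multiple of $K_0$. On profiles supported by $\Gamma_K$, the function $Z$ is a polynomial in $M$ of degree at most $m+1$.

Suppose that it is non-zero. Its leading term has total degree $D+1$, so $D\le m$. The polynomials (5) then have weight at most $2D+1\le K_0$. By Lemmas 3 and 4, some element of $U$ of height $D$ has the same leading term.

Subtract this element. The difference is $\rho$-unbiased on the grid and has degree at most $K$. By Lemma 3(a), it is zero or has smaller height. Repeating the step shows that $Z$ agrees on this grid with an element of $U$.

That element does not depend on $K$. Its values at point masses form a polynomial of degree at most $K_0$, which is determined by the values of $Z(\delta_x)$ for $x\in\Gamma_{K_0}^S$. By Lemma 4 this polynomial determines the element. Profiles supported on the grids are weakly dense and $Z$ is continuous, so the two functions agree everywhere.

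*Part (iii).* By (ii), each coordinate of the difference of the two responses lies in a finite sum of the spaces $U_k$. It vanishes at point masses, so it is zero by Lemma 4. ■

**Proof of Theorem 2.**

*Sufficiency.* By Propositions 1 and 2, it is enough to show that a rule which is unbiased throughout $R$ is proportional. In both (a) and (b), $R$ contains some $\rho\in(0,1)$ and another number $\rho'$. Let $Z\neq0$ be a coordinate of the response. By Theorem 1 it is a moment polynomial.

Suppose that $\rho'=1$. By Lemma 1, $Z$ agrees at point masses with some $\sum b_s\pi_s$, where $\sum b_s=0$. Both functions are $\rho$-unbiased, so they are equal by Lemma 4.

In the remaining cases we apply Lemma 3 with $K$ large. The polynomials $Z_d$, $Q_0$ and $Q_s$ do not depend on which value in $R$ is used. We first show that all the $a_{st}$ vanish.

- Suppose that $0<\rho'<1$. Lemma 3(b) holds for both $\rho$ and $\rho'$, so $\sum_{s<t}a_{st}(\lambda_s-\lambda_t)^3=0$. Writing $x_s-x_t$ for $\lambda_s-\lambda_t$ and comparing coefficients of $x_sx_t^2$ gives $a_{st}=0$ for $s\ne t$. Then $a_{tt}=0$, since $\sum_sQ_s=0$.
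- Suppose that $\rho'=0$ and $n=2$. Then $Z$ vanishes when $\lambda=0$, so $Q_0=0$. The $Q_s$ do not involve third moments, so Lemma 3(c) gives $a_{11}=a_{22}=0$. Since $Q_1=-Q_2$, also $a_{12}=a_{21}=0$.

In both cases $Q_s=b_su^D$ with $b\neq0$. If $D\ge1$, Lemma 3(c) becomes

$$Q_0=-\frac{\rho^2}{1+\rho(D-1)}\cdot\frac D2\,u^{D-1}\sum_sb_sv_s.$$

The same formula holds with $\rho'$ in place of $\rho$, including when $\rho'=0$. This is impossible, because the first fraction is strictly increasing in $\rho$. Hence $D=0$, and Lemma 3 gives $Z=\sum_sb_s\pi_s$ with $\sum_sb_s=0$. The rule is proportional.

*Necessity.* The first part shows that robustly expedient rules are proportional. By Lemma 2, it is therefore enough to find a moment polynomial that is unbiased throughout $R$ and is not linear in $\pi$. If neither (a) nor (b) holds, one of the following cases applies.

1. $R\subseteq\{0,1\}$. Take $(\pi_1-\pi_2)\operatorname{Var}F_1$.
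2. $R=\{\rho\}$ with $0<\rho<1$. Take (3), which is unbiased by Theorem 1, or directly from $\int((1-\rho)\pi_s+\rho y)^2dF_s(y)=(1-\rho^2)\pi_s^2+\rho^2v_s$.
3. $n\ge3$ and $R=\{0,\rho\}$ with $0<\rho<1$. Take
$$Z=\sum_{(s,t)}\Big[(\pi_s-\pi_t)(v_s+v_t)-\frac{(\pi_s-\pi_t)^3}{3\rho}\Big],$$
where $(s,t)$ runs over $(1,2)$, $(2,3)$ and $(3,1)$.

In the third case, $Z$ vanishes when the means are equal, so it is $0$-unbiased. In a trivial environment, its expectation under the $\rho$-Events Condition is

$$\rho^2\int\sum_{(s,t)}\Big[(x_s-x_t)(x_s^2+x_t^2)-\tfrac13(x_s-x_t)^3\Big]d\mu=\tfrac23\rho^2\int\sum_{(s,t)}(x_s^3-x_t^3)\,d\mu=0.$$

So it is also $\rho$-unbiased. ■

**Proof of Proposition 4.**

*(i)* Let $s$ pay $x$ and all other strategies pay $y$. By Theorem 1, or by Lemma 1 if $\rho=1$, exchanging $x$ and $y$ changes the sign of $f(s)$. After the exchange the movement is at least $-\sigma(s)$, since probabilities are non-negative. Hence $f(s)\le\sigma(s)$.

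*(ii)* Divide the sampled individuals with index at most $m/2$ into consecutive groups of $n$, discarding any remainder. Call a group *complete* if its members play all $n$ strategies. If no group is complete, apply $L^0$. Otherwise start from $\xi=\sigma$ and, for each complete group in turn, make the replicator step

$$\xi(s)\ \longleftarrow\ \xi(s)\Big(1+\eta\Big(z_s-\sum_t\xi(t)z_t\Big)\Big),\qquad\eta=m^{-1/2},$$

where $z_s$ is the payoff of the member who plays $s$. Call this rule $L^1$. It is continuous and imitative.

Under Independent Events, the conditional gain of each step is $\eta$ times the variance of $\pi$ under $\xi$. So, given all the strategies played, the gains of $L^0$ and $L^1$ are non-negative. Both are positive if $\pi_{s_0}\ne\pi_{s_1}$, which has positive probability in a non-trivial environment. Thus $L^1$ is $0$-expedient.

There are at most $m$ steps and $m\eta^2=1$. So the final distribution satisfies

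$$\log\frac{\xi(s)}{\xi(t)}=\eta\sum_{\text{complete groups}}(z_s-z_t)+O(1).$$

If $\theta$ has full support, the law of large numbers shows that this tends to $+\infty$ in probability whenever $\pi_s>\pi_t$.

*(iii)* Let $\gamma=\min\{1,\sum|y_i-y_j|\}$, where the sum runs over pairs $i,j>m/2$ with $s_i=s_j$. Consider the imitative rule $(1-\gamma)L^0+\gamma L^1$.

Under Common Events, $\gamma=0$, so the rule is $1$-expedient. Under Independent Events, given the strategies, $\gamma$ is independent of the outputs of $L^0$ and $L^1$. The conditional gains found in (ii) then show that the rule is $0$-expedient.

Now let strategy $1$ pay one with probability $p$ and zero otherwise. Let every other strategy pay a constant $y$ with $(1-\rho)p<y<p$. Strategy $1$ is the unique best strategy.

With probability $1-p$, the common event gives strategy $1$ a payoff of zero. Conditional on this, the payoffs of different individuals are independent, and strategy $1$ pays one with probability $(1-\rho)p<y$. Hence $\gamma\to1$ in probability, and the argument in (ii) shows that the weight of strategy $1$ tends to zero in probability. The upper limit of its unconditional expected weight is therefore at most $p$. ■
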